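# The Structure of Classes Whose Linear Discriminants Are Determined by k Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A random vector has order $k$ if the distribution of each of its linear functions is determined by the first $k$ moments of that function. We show that a standardized vector of order $k$, whose unit projections obey fixed bounds on moments of all orders, splits into boundedly many subclasses within which every projection is, on average, nearly normal. The number of subclasses does not depend on the dimension. For infinitely many features and $k=3$ we find the exact form of the distribution when all exponential moments are uniformly bounded, and we show that one exponential moment is not enough.

## Contents

I. Introduction
II. Some Remarks on Conditionally Independent Features
III. Necessary and Sufficient Conditions for Splitting into Normal Subclasses
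IV. Classes of Order $k$
V. Classes of Order Three and the Optimal Linear Discriminant
Footnotes
References

## I. Introduction

An observation in $R^d$ is drawn from a class $X_1$ with probability $\alpha$ and from a class $X_2$ otherwise. We wish to identify its class by comparing a linear function $a\cdot x$ with a threshold.

**Def. 1** The error of the linear discriminant $a$ is
$$\inf_t\,\big[\alpha\,P(a\cdot X_1>t)+(1-\alpha)\,P(a\cdot X_2\le t)\big].$$

Anderson and Bahadur [2] minimized this error for normal classes. Jones [1] replaced normality by the assumption that, under each hypothesis, the distribution of a discriminant is identified by $k$ of its moments. He then sought the best discriminant among the critical points of weighted sums of those moments. This leaves open how far beyond the normal case the method reaches: which classes satisfy the assumption?

Call a random vector $X$ *standard* if it has mean $0$ and covariance $I$, and write $X_a=a\cdot X$. An affine map makes any class with nonsingular covariance standard.

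**Def. 2** A standard vector with finite $k$th moments has *order $k$* if $X_a$ and $X_b$ have the same distribution whenever their first $k$ moments agree. (See Footnote 1.)

Order two means spherical symmetry, as in Chamberlain's characterization of mean–variance analysis [3]. With infinitely many features it means a scale mixture of normal distributions (Schoenberg [4]), and there are approximate versions in finite dimensions [5]. For $k\ge3$ there are known examples, namely Simaan's model with one skewed factor [6] and finite normal mixtures [14]. There is also a known obstruction, Marcinkiewicz's theorem for independent, identically distributed features [7]. I know of no earlier converse for dependent features when $k\ge3$.

We prove one for every $k$. Under uniform moment bounds, a vector of order $k$ is uniformly close, in all directions, to a mixture of $N$ normal distributions, with $N$ independent of $d$. The classical results on projections [8] describe *most* directions. They do not suffice here, since an optimal discriminant may be an exceptional direction.

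Section II extends Marcinkiewicz's theorem to conditionally independent features. In III we show that, given uniform integrability, such features are the only obstruction to approximation by boundedly many normal subclasses. In IV this is applied to moments and to arbitrary continuous statistics. In V we prove that, for infinitely many features with all exponential moments uniformly bounded, Simaan's model is the only one of order three. The bounds are obtained by compactness and are not explicit. (See Footnote 2.)

## II. Some Remarks on Conditionally Independent Features

Point masses count as normal distributions throughout, and $g$ denotes a standard normal variable independent of everything else. We use Marcinkiewicz's theorem [7] in this form: a distribution with all moments finite and only finitely many nonzero cumulants is normal.

**Def. 3** A *mixed sequence* is a sequence $Y_1,Y_2,\dots$ of square integrable variables which, given a random probability measure $\nu$ of mean zero, are independent with distribution $\nu$. It is *conditionally normal* if $\nu$ is almost surely normal.

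For a finite vector $t$, put $p_j(t)=\sum_i t_i^j$. If $\kappa_j$ is the $j$th cumulant of $\nu$, then $\sum t_iY_i$ has conditional cumulants $p_j(t)\kappa_j$. Hence, when $E|Y_1|^n<\infty$,
$$v_n:=E\Big(\sum_i t_iY_i\Big)^n=\sum_{\pi}E\Big[\prod_{B\in\pi}\kappa_{|B|}\Big]\prod_{B\in\pi}p_{|B|}(t),\tag{1}$$
where $\pi$ runs over the partitions of $\{1,\dots,n\}$.

**Lemma 1** If the distribution of $\sum t_iY_i$ depends only on $p_1(t),\dots,p_k(t)$, then the mixed sequence is conditionally normal.

*Proof:* Let $\psi$ be the characteristic function of $\nu$, and let $\Psi_t=\prod_i\psi(t_i)$. Suppose $t$ and $t'$ have the same first $k$ power sums. So do the three concatenations $(t,-t)$, $(t,-t')$ and $(t',-t')$. Therefore
$$E|\Psi_t|^2=E\,\Psi_t\overline{\Psi_{t'}}=E|\Psi_{t'}|^2,$$
and $\Psi_t=\Psi_{t'}$ almost surely.

For rational $x,h$, list the numbers $x+jh$, $0\le j\le k+1$, with multiplicities $\binom{k+1}{j}$. Put those with even $j$ in $t$ and the others in $t'$. The first $k$ power sums agree, because differences of order $k+1$ annihilate polynomials of degree at most $k$.

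By continuity, almost surely all differences of order $k+1$ of $\log\psi$ vanish on a small interval about $0$. Thus $\log\psi$ is a polynomial there. So $\nu$ has all moments and finitely many nonzero cumulants, and is normal. ∎

The first step is the device used by Kingman [9] for $k=2$.

**Lemma 2** Suppose a mixed sequence has all moments finite and is not conditionally normal. For every $m$ there are an integer $L$ and a continuous map $\tau:S^m\to R^L$, with $\sum_i|\tau_i|\le1$, such that
$$\sum_i\tau_i(x)Y_i\quad\text{and}\quad\sum_i\tau_i(-x)Y_i$$
have different distributions for every $x\in S^m$.

*Proof:* By Marcinkiewicz's theorem, $E\kappa_j^2>0$ for infinitely many $j$. Choose such indices $j_0,\dots,j_m$ with $j_{i+1}>2j_i$, and let $L=2j_m$.

By (1), $v_{2j}$ is a polynomial in $p_1,\dots,p_{2j}$ in which $p_j^2$ has coefficient $\frac12\binom{2j}{j}E\kappa_j^2$. The Jacobian matrix of $(v_{2j_0},\dots,v_{2j_m})$ with respect to $(p_{j_0},\dots,p_{j_m})$ is therefore triangular, with nonzero polynomials on its diagonal.

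The map $t\mapsto(p_1,\dots,p_L)$ of $R^L$ is a local diffeomorphism wherever the $t_i$ are distinct. Hence $t\mapsto(v_{2j_0},\dots,v_{2j_m})$ has rank $m+1$ somewhere, and is one-to-one on some small $m$-sphere. Let $\tau$ parametrize that sphere. Multiplying $\tau$ by a small constant gives the required bound. ∎

## III. Necessary and Sufficient Conditions for Splitting into Normal Subclasses

Let $W$ be the $L^1$ Wasserstein distance between distributions. For a square integrable variable $\xi$ and a finite-valued label $J$, put
$$D(\xi\mid J)=\sum_jP(J=j)\,W\big(\text{law}(\xi\mid J=j),\,N(m_j,\sigma_j^2)\big),$$
where $m_j$ and $\sigma_j^2$ are the conditional mean and variance.

Replacing $\xi$ by $\xi'$ moves each conditional law, mean and standard deviation by at most the conditional $L^2$ norm of $\xi-\xi'$. Hence
$$|D(\xi\mid J)-D(\xi'\mid J)|\le3\|\xi-\xi'\|_2.\tag{2}$$
Also, $D$ is continuous under convergence in distribution of $(\xi,J)$, provided the label set is fixed and the $\xi^2$ are uniformly integrable. For a label of positive limiting probability, the conditional laws converge together with their second moments. Any other label contributes at most $2P(J=j)^{1/2}\|\xi\|_2$, which tends to $0$.

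**Def. 4** An *$(N,\varepsilon)$-splitting* of a standard vector $X$ is a label $J$ with at most $N$ values, whose conditional distribution given $X$ depends on at most $N$ linear functions of $X$, and for which
$$D(X_a\mid J)\le\varepsilon\quad\text{for all }|a|\le1.$$

Let $\mathcal X$ be a collection of standard vectors of arbitrary dimensions. Call it *uniformly integrable* if the variables $X_a^2$, for $X\in\mathcal X$ and $|a|\le1$, are. Let $\mathcal C_n$ be the weak closure of the set of laws of $(X_{b_1},\dots,X_{b_n})$ with $X\in\mathcal X$ and $|b_i|\le1$.

**Def. 5** A mixed sequence *occurs in* $\mathcal X$ if the law of $(Y_1,\dots,Y_n)$ belongs to $\mathcal C_n$ for every $n$.

**Theorem 1** For a uniformly integrable collection $\mathcal X$ the following are equivalent.

(a) For every $\varepsilon>0$ there is an $N$ such that every $X\in\mathcal X$ has an $(N,\varepsilon)$-splitting.

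(b) For every $\varepsilon>0$ there is an $N$ such that, for every $X\in\mathcal X$, some mixture $X'$ of $N$ normal distributions satisfies $W(X_a,X'_a)\le\varepsilon$ for all $|a|\le1$.

(c) Every mixed sequence occurring in $\mathcal X$ is conditionally normal.

The proof needs some preparation. A *standard process* on a real Hilbert space $H$ is a family $(X_a)_{a\in H}$, linear in $a$, with $EX_a=0$ and $EX_a^2=|a|^2$. It is a *limit process* of $\mathcal X$ if $(X_{b_1},\dots,X_{b_n})$ has law in $\mathcal C_n$ whenever all $|b_i|\le1$.

Any sequence $X^{(n)}\in\mathcal X$, of dimensions $d_n$, yields a limit process. Fix a free ultrafilter on the integers. Let $H$ be the ultraproduct of the spaces $R^{d_n}$, that is, the Hilbert space of bounded sequences $a=(a_n)$ with $|a|=\lim|a_n|$, modulo null sequences. Joint laws of finitely many variables $X^{(n)}_{a_n}$ converge along the ultrafilter by tightness. The limits are consistent, and Kolmogorov's theorem realizes them on a probability space generated by variables $X_a$. Uniform integrability makes this process standard.

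A net of random probability measures $\nu_\iota$ on the line converges *stably* to $\nu$ if
$$E[U\nu_\iota(f)]\to E[U\nu(f)]$$
for all integrable $U$ and bounded continuous $f$. A variable $\xi$ is identified with $\delta_\xi$. We use three standard facts [12, Chapters 2 and 3].

- A tight net of variables has a stably convergent subnet.
- If $\xi_\iota\to\nu$ stably, then $(U,\xi_\iota)\to(U,Y)$ in distribution for every random vector $U$, where $Y$ has conditional law $\nu$ given the underlying space.
- Stable convergence to $\delta_V$ is convergence in probability to $V$.

**Lemma 3** Let $X$ be a limit process of a uniformly integrable collection satisfying (c). There is a totally bounded set $\mathcal V\subset L^1$ with the following property. Every weakly null net $b_\iota$ in the unit ball of $H$ has a subnet along which $X_{b_\iota}\to N(0,V)$ stably, for some $V\in\mathcal V$.

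*Proof:* Let $\mathcal T$ be the stable closure of $\{X_b:|b|\le1\}$. The averaged laws $E\nu$, $\nu\in\mathcal T$, lie in $\mathcal C_1$ and so are tight. Testing on product functions shows that the law $E[\nu_1\otimes\dots\otimes\nu_n]$ is weakly continuous in each $\nu_i\in\mathcal T$ separately. Taking limits in one coordinate at a time, we find that this law lies in $\mathcal C_n$. By (c), every member of $\mathcal T$ with mean zero almost surely is normal.

Let $\mathcal V=\{V:N(0,V)\in\mathcal T\}$. If $b_\iota$ is weakly null, then $E[UX_{b_\iota}]\to0$ for bounded $U$. By uniform integrability, every stable limit of a subnet has mean zero. It is therefore $N(0,V)$ for some $V\in\mathcal V$.

It remains to prove total boundedness. For $V\in\mathcal V$ the law of $\sqrt Vg$ lies in $\mathcal C_1$, and $V$ is a conditional expectation of $Vg^2$. So $\mathcal V$ is uniformly integrable.

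Any sequence in $\mathcal V$ has a subnet $V_\iota$ converging stably to a random measure $\rho$ on $[0,\infty)$. Then
$$N(0,V_\iota)\to\int N(0,w)\,\rho(dw)\quad\text{stably}.$$
The limit lies in $\mathcal T$ and has mean zero, so it is normal. By uniqueness of Laplace transforms, $\rho$ is almost surely a point mass. Thus $V_\iota$ converges in probability, and hence in $L^1$. ∎

*Proof of Theorem 1:*

**(c) implies (a).** Suppose that for some $\varepsilon$ and every $n$ there is an $X^{(n)}\in\mathcal X$ with no $(n,\varepsilon)$-splitting. Form the limit process $X$ as above, and fix $\eta>0$. For a finite-dimensional subspace $F\subset H$, let $X_F$ be the $F$-valued random vector with $u\cdot X_F=X_u$.

By Lemma 3, $\{\sqrt V:V\in\mathcal V\}$ is totally bounded in $L^2$. Lipschitz functions of finitely many $X_u$ are dense in $L^2$. So there are a finite-dimensional $F_0$ and finitely many $L$-Lipschitz functions $h$, with $L\ge1$, such that each $\sqrt V$ is within $\eta$ in $L^2$ of some $h(X_{F_0})$.

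For each finite-dimensional $F\supset F_0$, choose a finite continuous partition of unity $(w_j)$ on $F$ and points $z_j\in F$. Draw a label $J_F$ with conditional probabilities $w_j(X_F)$. By using a fine mesh on a large ball, and one more piece with $z_j=0$ outside it, we can arrange that
$$\|X_F-z_{J_F}\|_2\le\eta/L.$$

Regard each $h$ as a function on $F$. For $u\in F$ with $|u|\le1$ and $V\in\mathcal V$, the variable $X_u+\sqrt Vg$ is within $3\eta$ in $L^2$ of $u\cdot z_{J_F}+h(z_{J_F})g$ for some $h$. The latter is normal given $J_F$. By (2),
$$D(X_u+\sqrt Vg\mid J_F)\le9\eta.\tag{3}$$

We claim that some finite-dimensional $F'\supset F$ satisfies
$$D(X_{u+b}\mid J_F)\le10\eta\qquad(u\in F,\ b\perp F',\ |u|,|b|\le1).\tag{4}$$
Otherwise choose a violating pair $(u,b)$ for each $F'$. These pairs form a net, directed by inclusion, in which $b$ is weakly null. Along a subnet, $u$ converges and $X_b\to N(0,V)$ stably with $V\in\mathcal V$. The continuity of $D$ then contradicts (3).

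Now put $F_{i+1}=F_i'$ for $0\le i<r$. Given $|a|\le1$, let $a^{(i)}$ be the projection of $a$ on $F_{i+1}\cap F_i^\perp$. By (2) and (4),
$$D(X_a\mid J_{F_i})\le10\eta+3|a^{(i)}|.$$
Choose $I$ uniformly from $\{0,\dots,r-1\}$, independently of everything else, and let $J=(I,J_{F_I})$. Since $\sum_i|a^{(i)}|^2\le1$,
$$D(X_a\mid J)=\frac1r\sum_iD(X_a\mid J_{F_i})\le10\eta+\frac3{\sqrt r}\qquad\text{for all }|a|\le1.$$
Choose $\eta$ and $r$ to make the right side less than $\varepsilon$.

The conditional probabilities of $J$ are continuous functions of finitely many $X_u$. Apply the same functions to the variables $X^{(n)}_{u_n}$ to define labels $J_n$. For large $n$ these use at most $n$ values and $n$ linear functions. So there are $|a_n|\le1$ with $D(X^{(n)}_{a_n}\mid J_n)>\varepsilon$. Passing to the limit with $a=(a_n)$ gives $D(X_a\mid J)\ge\varepsilon$, a contradiction.

**(a) implies (b).** Replace each subclass by the normal distribution with its mean and covariance, and use the convexity of $W$.

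**(b) implies (c).** Let $(Y_i)$ occur in $\mathcal X$. Fix a unit vector $t\in R^r$, a real $\theta$, and $0<\varepsilon<1$, and take $N$ from (b).

By uniform integrability, the vectors approximating $Y=(Y_1,\dots,Y_n)$ converge in $W$. The Gram matrices of the corresponding $b_i$ converge to $\sigma^2I$, where $\sigma^2=EY_1^2\le1$. So for every $n$ there is a mixture $Y'$ of $N$ normal distributions on $R^n$ with
$$W(u\cdot Y,u\cdot Y')\le2\varepsilon\qquad(|u|\le1).$$

Call a component *heavy* if its weight is at least $\varepsilon/N$. Since $E|u\cdot Y'|\le3$, the mean vector and the covariance operator of a heavy component have norms bounded independently of $n$. For each $\eta>0$, its mean vector and each row of its covariance matrix therefore have boundedly many entries of modulus greater than $\eta$.

For large $n$, apply the pigeonhole principle to the variances and then choose indices greedily. We obtain $r$ indices on which each heavy component has variances within $\eta$ of one another, and means and covariances of modulus at most $\eta$. By exchangeability, call these indices $1,\dots,r$.

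The other components have total weight at most $\varepsilon$. So for small $\eta$, the characteristic functions of $\sum t_iY_i'$ and $Y_1'$ differ at $\theta$ by at most $3\varepsilon$. Those of $\sum t_iY_i$ and $Y_1$ then differ by at most $(3+4|\theta|)\varepsilon$. Hence $\sum t_iY_i$ is distributed as $Y_1$ for every unit $t$, and Lemma 1 applies with $k=2$. ∎

The use of limit random measures follows Aldous [10] and Berkes and Rosenthal [11]. The chain of subspaces is borrowed from proofs of strong regularity lemmas for graphs [16].

## IV. Classes of Order k

Part (i) of the next theorem treats a fixed family of distributions, as in [1], and needs no moments beyond the $k$th. Part (ii) needs no fixed family. It also allows statistics other than moments, a possibility raised in [1].

**Theorem 2** Let $\varepsilon>0$.

(i) Let $k\ge2$. Let $\mathcal D$ be a weakly closed set of distributions over which $|y|^k$ is uniformly integrable, and in which no two members share their first $k$ moments. There is an $N=N(\mathcal D,\varepsilon)$ such that every standard vector, of any dimension, whose unit projections have laws in $\mathcal D$ has an $(N,\varepsilon)$-splitting.

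(ii) Let $m\ge1$ and finite constants $C_3,C_4,\dots$ be given. There are $N$ and $\delta>0$, depending only on these and on $\varepsilon$, with the following property. Suppose $X$ is standard, $E|X_a|^p\le C_p$ for all $p\ge3$ and $|a|=1$, and some continuous map $s$ from the unit ball into $R^m$ satisfies
$$s(a)=s(b)\ \Longrightarrow\ W(X_a,X_b)\le\delta.$$
Then $X$ has an $(N,\varepsilon)$-splitting. In particular this holds for every vector of order $m+1$ obeying the moment bounds.

*Proof:* (i) We check condition (c) for the collection of all such vectors. Let $(Y_i)$ occur in it. We may assume $\sigma^2=EY_1^2>0$. For $t\ne0$, the variable $\sum t_iY_i/(\sigma|t|)$ is a limit in distribution of unit projections, so its law lies in $\mathcal D$. Thus the law of $\sum t_iY_i$ is determined by its first $k$ moments. By (1) these depend only on $p_1(t),\dots,p_k(t)$. Apply Lemma 1 and Theorem 1.

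(ii) Otherwise, for each $n$ there is an $X^{(n)}$, with a map $s_n$, which satisfies the hypothesis for $\delta=1/n$ and has no $(n,\varepsilon)$-splitting. By Theorem 1, a mixed sequence which is not conditionally normal occurs in $\{X^{(n)}\}$. It has positive variance and all moments finite. Take $L$ and $\tau$ from Lemma 2.

The $Y_i$ are uncorrelated, so a close approximation of $(Y_1,\dots,Y_r)$ requires dimension at least $r$. Since $r$ is arbitrary, $(Y_1,\dots,Y_L)$ is a limit in distribution of vectors $(X^{(n)}_{b_{n1}},\dots,X^{(n)}_{b_{nL}})$ along a sequence with $n\to\infty$.

Apply the Borsuk–Ulam theorem to the continuous map
$$x\mapsto s_n\Big(\sum_i\tau_i(x)b_{ni}\Big)$$
from $S^m$ to $R^m$. It takes the same value at some pair $\pm x_n$. The two corresponding projections are then within $1/n$ in $W$. If $x$ is a limit point of the $x_n$, the variables $\sum\tau_i(x)Y_i$ and $\sum\tau_i(-x)Y_i$ have the same distribution. This contradicts Lemma 2.

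For the last assertion, let $s(a)$ consist of the moments of $X_a$ of orders $2,\dots,m+1$. ∎

Counting continuous parameters by the Borsuk–Ulam theorem is a device from approximation theory [13].

The class of approximating distributions cannot be narrowed. Two univariate mixtures of at most $N$ normal distributions which share their first $4N-2$ moments are equal [14]. So every standard mixture of $N$ normal distributions on $R^d$ has order $4N-2$.

Moment bounds alone do not give the conclusion either. By Theorem 1, it fails for the standardized uniform distributions on cubes.

**Corollary 1** Suppose $X_1$ and $X_2$ have nonsingular covariances. Suppose their standardized versions either satisfy (i), or have order $k$ and obey the moment bounds in (ii). Suppose also that their standardized projections have densities bounded by $K$. For each $\varepsilon>0$ there is an $N$, independent of $d$, such that each class $X_i$ is a mixture of at most $N$ subclasses whose weights $\pi_{ij}$, means $\mu_{ij}$ and covariances $\Sigma_{ij}$ satisfy
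$$\left|P(a\cdot X_i\le t)-\sum_j\pi_{ij}\,\Phi\!\left(\frac{t-a\cdot\mu_{ij}}{\sqrt{a^T\Sigma_{ij}a}}\right)\right|\le\varepsilon$$
for all $a\ne0$ and all $t$. Here $\Phi$ is the standard normal distribution function.

*Proof:* Use splittings of accuracy $\varepsilon^2/(2K)$. If a $K$-Lipschitz distribution function differs from another distribution function by $\kappa$ at some point, the area between them is at least $\kappa^2/(2K)$. That area is $W$. This proves the bound for standardized classes, and the bound is affine invariant. The subclass variances are positive because $a\cdot X_i$ has no atoms. ∎

Under these hypotheses, then, the means and covariances of boundedly many subclasses give the error of every linear discriminant to within $\varepsilon$. The subclasses of one class do not depend on the other class or on $\alpha$. Differentiating the approximate error at a minimizer $(a,t)$ gives an equation
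$$\Big(\sum_{i,j}\beta_{ij}\Sigma_{ij}\Big)a=\sum_{i,j}\gamma_{ij}\mu_{ij},$$
which for $N=1$ is that of Anderson and Bahadur. In this sense a $k$th order problem is approximately a second order problem for subclasses. Normal subclasses are a modelling assumption in mixture discriminant analysis [15]. Here they are a consequence of the hypothesis in [1].

## V. Classes of Order Three and the Optimal Linear Discriminant

Write $c(a)=EX_a^3$. In a fixed dimension, order three places no restriction on the shape of this cubic form. To see this, let $n_v$ be the $N(0,vI)$ density. For any sufficiently small cubic form $c$,
$$\tfrac12(n_{1/2}+n_{3/2})-\tfrac16c(\partial)\,n_{1/2}$$
is a probability density bounded by $n_{1/2}+n_{3/2}$. Its characteristic function is
$$\tfrac12\big(e^{-|a|^2/4}+e^{-3|a|^2/4}\big)-\tfrac i6\,c(a)\,e^{-|a|^2/4}.$$
It therefore defines a standard vector of order three with third moment $c$.

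This freedom disappears as the dimension grows, under the condition
$$\sup_{X\in\mathcal X}\ \sup_{|a|\le R}Ee^{X_a}<\infty\qquad\text{for every }R.\tag{5}$$

**Lemma 4** Let $\mathcal X$ be a collection of standard vectors of order three satisfying (5). Let $X$ be a limit process of $\mathcal X$ on an infinite-dimensional space $H$. Then there are a unit vector $e$ and constants $A,B$ with
$$c(a)=A(e\cdot a)^3+B(e\cdot a)|a|^2.\tag{6}$$

*Proof:* By Theorems 2(ii) and 1, $\mathcal X$ satisfies (c). Apply Lemma 3 to an orthonormal sequence to obtain a stable limit $N(0,V)$ with $EV=1$. Put
$$\ell(a)=E[VX_a],\qquad c_0(a)=c(a)-3|a|^2\ell(a).$$

It suffices to show that on every plane in $H$, both $c_0$ and $\ell$ are functions of a single linear form. For then the real cube root of $c_0$ is linear on every plane, hence linear on $H$. It is bounded, and it and $\ell$ are linearly dependent. This gives (6).

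Suppose instead that this fails on a plane $\Pi$, and restrict all forms to $\Pi$. In particular $c_0\ne0$.

*Step 1. A differential identity.* Let $U$ have law in $\mathcal C_3$, and put $v_j(t)=E(t\cdot U)^j$. The Jacobian determinant of $(v_j,v_2,v_3)$ vanishes identically. For $U$ taken from a member of $\mathcal X$, this holds because otherwise the map would be open near some point, and $v_2,v_3$ would not determine $v_j$. The identity passes to limits because all moments converge.

The vector $(X_\Pi,\sqrt Vg)$ has law in $\mathcal C_3$. Its moment generating function at $(a,\sqrt s)$ is
$$M(a,s)=E\exp(X_a+sV/2).$$
By (5), $M$ extends to an entire function on $\mathbb C^3$. The second and third moments of $X_a+\sqrt{sV}g$ are
$$Q=a\cdot a+s,\qquad P_Q(a)=c(a)+3s\,\ell(a)=c_0(a)+3Q\,\ell(a).$$
Extend the dot product bilinearly, and put $\Theta(a,Q)=M(a,Q-a\cdot a)$. Sum the Jacobian identities over $j$ with weights $1/j!$ and continue analytically. We find that the Jacobian determinant of $(\Theta,P_Q)$ with respect to $a\in\mathbb C^2$ vanishes for every $Q$.

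*Step 2. $M$ is an entire function of $Q$ and $P_Q$.* Fix $Q\ne0$. No nonzero $w\in\mathbb C^2$ has $\partial_wP_Q\equiv0$. Otherwise $\partial_wc_0$ and $\ell(w)$, which have different degrees, would both vanish. Taking the real or imaginary part of $w$ would then contradict the choice of $\Pi$.

It follows that only finitely many level curves of $P_Q$ contain a line. Indeed, lines in different level curves are parallel, and infinitely many of them would supply such a $w$. Only finitely many level curves are singular. The others are smooth irreducible cubics, and so are connected. By Step 1, $\Theta(\cdot,Q)$ is constant on each of them.

Choose a real $a_1$ with $c_0(a_1)=1$. Let $\Gamma(Q,z)$ be the average of $\Theta(ta_1,Q)$ over the three roots of
$$t^3+3Q\,\ell(a_1)\,t=z.$$
This symmetric function of the roots is entire in $(Q,z)$. We have shown that
$$\Theta(a,Q)=\Gamma\big(Q,P_Q(a)\big)\tag{7}$$
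on a dense set, so (7) holds everywhere. Now $\Theta(0,Q)=Ee^{QV/2}$ and $\Theta(ta_1,0)=1+t^3/6+O(t^4)$. Hence at the origin
$$\Gamma=1,\qquad\partial_Q\Gamma=\tfrac12,\qquad\partial_z\Gamma=\tfrac16.$$

*Step 3. Convexity.* Let $b\in\Pi$ be any unit vector with $c_0(b)=0$. For every real $y$, both $Q$ and $P_Q$ vanish at the point $(a,s)=(yb,-y^2)$. So (7) gives the value and gradient of $\log M$ along this whole parabola.

The function $\log M$ is convex on $R^3$ and lies above its tangent planes. Using $\nabla c_0(b)\cdot b=0$, we obtain
$$\log M(a,0)\ \ge\ \tfrac12\big(1+y\,\ell(b)\big)\big(2y\,b\cdot a-y^2\big)+\tfrac16\,y^2\,\nabla c_0(b)\cdot a$$
for all $a\in\Pi$ and all real $y$.

The right side is a polynomial in $y$ which is bounded above. Its cubic coefficient must vanish, so $\ell(b)=0$. Its quadratic coefficient then gives $\nabla c_0(b)\cdot a\le3$ for every $a$, so $\nabla c_0(b)=0$.

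Thus the real binary cubic $c_0$ has no simple real root, and must be the cube of a linear form. Moreover $\ell$ vanishes wherever that form does. This contradicts the choice of $\Pi$. ∎

**Theorem 3** Let $X$ be a standard process of order three on an infinite-dimensional Hilbert space, with $\sup_{|a|\le R}Ee^{X_a}<\infty$ for every $R$. Then there are a unit vector $e$ and a variable $V\ge0$ such that, with $Z=X_e$,
$$Ee^{iX_a}=E\exp\Big(i(e\cdot a)Z-\tfrac12V\big(|a|^2-(e\cdot a)^2\big)\Big).\tag{8}$$
That is, given $(Z,V)$, orthonormal features orthogonal to $e$ are independent $N(0,V)$ variables.

*Proof:* Apply Lemma 4 with $\mathcal X$ the collection of finite-dimensional sections of $X$. By (6), the law of $X_a$ depends only on $|a|$ and $e\cdot a$. So the law of $X_{xe+tb}$ is the same for all unit vectors $b\perp e$. Let $b$ run through an orthonormal sequence in $e^\perp$. Lemma 3 identifies this law as that of $xZ+t\sqrt Vg$. ∎

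Conversely, a standard process of the form (8) has order three whenever the skewness
$$x^3EZ^3+3x(1-x^2)E[ZV]$$
is a one-to-one function of $x\in[-1,1]$.

A single exponential moment would not suffice in Theorem 3. Let $g,h,g_1,g_2,\dots$ be independent standard normal variables. For $a=(x,y,w)\in R^2\oplus\ell^2$, put
$$X_a=\tfrac12x(g^2-h^2)+y\,gh+h\sum_iw_ig_i.$$
This process is standard, and $Ee^{X_a}$ is bounded for $|a|\le\frac12$. Each $X_a$ is a quadratic form of trace zero in three independent normal variables. Its second and third moments determine the three eigenvalues, so the process has order three. But $c(a)=-3x|w|^2$ is not of the form (6). Its only linear factor is $x$, and $|w|^2$ is not a combination of $x^2$ and $|a|^2$.

**Corollary 2** Let $\mathcal X$ be a collection of standard vectors of order three satisfying (5). There are numbers $\eta_d\to0$ such that every $X\in\mathcal X$ of dimension $d$ satisfies
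$$\sup_{|a|=1}\big|c(a)-A(e\cdot a)^3-B(e\cdot a)\big|\le\eta_d$$
for some unit vector $e$ and constants $A,B$.

*Proof:* Otherwise there are $\eta>0$ and $X^{(n)}\in\mathcal X$, with $d_n\to\infty$, for which every choice of $e,A,B$ leaves a discrepancy greater than $\eta$. The ultraproduct is infinite-dimensional, so its limit process satisfies (6) for some $A$, $B$ and $e=(e_n)$, with unit vectors $e_n$. Choose unit vectors $a_n$ at which the discrepancy for $e_n,A,B$ exceeds $\eta$. Then $a=(a_n)$ violates (6). ∎

**Corollary 3** Let the two classes have means $\mu_1,\mu_2$ and nonsingular covariances $\Sigma_1,\Sigma_2$. Suppose the centered features of each class belong to a process as in Theorem 3, and let $\theta_i$ be the vector of their covariances with its factor $Z$. Assume $\mu_2-\mu_1$, $\theta_1$ and $\theta_2$ are linearly independent. Then for every nonzero linear discriminant there is a nonzero $a$, with no greater error, satisfying
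$$(\beta_1\Sigma_1+\beta_2\Sigma_2)\,a=\gamma_0(\mu_2-\mu_1)+\gamma_1\theta_1+\gamma_2\theta_2$$
for some scalars with $(\beta_1,\beta_2)\ne(0,0)$.

*Proof:* By (8), the centered law of $a\cdot X_i$ depends only on $a\cdot\theta_i$ and $a^T\Sigma_ia$. Fix these four quantities at their values for the given discriminant. This confines $a$ to a compact set not containing $0$, on which the error is a nonincreasing function of $a\cdot(\mu_2-\mu_1)$.

Maximize $a\cdot(\mu_2-\mu_1)$ on this set. At a maximizer the five gradients are linearly dependent, which is the stated equation. The independence assumption excludes $\beta_1=\beta_2=0$. ∎

For such classes, the search in [1] over critical points of cubics can be replaced by a search over solutions of linear systems, with no concavity assumption on the error.

## Footnotes

(1) In [1] the discriminants are normalized so that their two means differ by one, and the assumption is made for these. Def. 2 makes it for all linear functions, so that it becomes a property of a single class.

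(2) We prove neither an explicit bound on $N$ nor a rate for $\eta_d$. We also do not give an efficient procedure for finding the subclasses from data.
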